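\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\ee}{\mathbf{e}}

\title{\bf Utility Dichotomies for Schelling Games on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Schelling game, agents of several types jump between the nodes of a graph, and judge a location by the numbers $f$ of friends and $e$ of enemies adjacent to it. Many utility functions $u(f,e)$ have been studied, one at a time. We classify them. For an arbitrary $u$, improving jumps converge in all games if and only if $u$ is ordinally linear; for monotone $u$, this equivalence holds for each degree bound separately. For monotone $u$ without ties, and with stubborn (immobile) agents allowed, we prove a dichotomy: either $u$ is ordinally linear and every game has an equilibrium, or deciding whether an equilibrium exists is NP-hard. The assumption on ties cannot be dropped. We also address two questions of Elkind et al.\ for games without stubborn agents. Equilibria may fail to exist under enemy aversion, and, under the standard utility, it is NP-hard to recognize the (possibly disconnected) graphs on which every population has an equilibrium.
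\end{abstract}

\section{Introduction}
More than half a century after housing discrimination was outlawed in the United States, cities such as Chicago and Milwaukee remain sharply divided along ethnic lines. \citet{S71} showed that such patterns can arise from individual choices alone. In his model, an agent is content if a large enough fraction of her neighbors share her type, and otherwise she moves to an empty location. The prediction of the model is the pattern in which these moves come to rest.

\citet{CLM18} and \citet{EGISV19} turned this process into a game played on a graph, called the {\em topology}. In the model of Elkind et al., an agent is either {\em stubborn}, and never moves, or {\em strategic}, and maximizes $f/(f+e)$, where $f$ and $e$ count her neighbors of her own type and of other types. They found that the moves need not come to rest: equilibria exist on stars and on graphs of maximum degree two, but in general their existence is NP-complete to decide. They also proposed two alternative utilities. One is the linear utility $\alpha f-\beta e$, for which equilibria always exist. The other is the {\em enemy-averse} utility $(f+1)/(f+e+1)$.

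Further utilities have followed, including fractions capped at a tolerance threshold \citep{E19}, the {\em modified} utility $f/(f+e+1)$ \citep{KKV21}, single-peaked utilities \citep{FLMS23} and diversity-seeking ones \citep{NSV23}. Each has required its own potential functions and its own counterexamples. This leaves a basic modeling question unanswered: {\em which preferences over neighborhoods guarantee a stable outcome?}

\subsection{Our contribution}
We let the utility be a function $u(f,e)$ shared by all strategic agents. We call $u$ {\em $\Delta$-linear} if some linear function agrees with all of its strict comparisons among neighborhoods of at most $\Delta$ agents, and {\em ordinally linear} if this holds for every $\Delta$. For such $u$, a weighted count of edges is a potential function. Our main results are converses to this observation.

In Section~\ref{sec:convergence}, we show, with no assumption on $u$, that improving jumps converge in all games if and only if $u$ is ordinally linear. If $u$ is monotone, they converge on all topologies of maximum degree at most $\Delta$ if and only if $u$ is $\Delta$-linear. The cycles that we construct have two types and no stubborn agents. For monotone utilities, convergence under a degree bound is thus decided by a system of linear inequalities in two variables.

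A game whose dynamics can cycle may still have an equilibrium. In Sections~\ref{sec:existence} and~\ref{sec:complexity}, we show that for monotone utilities without ties, and with stubborn agents allowed, the boundary for existence is nevertheless the same. If $u$ is ordinally linear, every game has an equilibrium. Otherwise, however slight the departure from linearity, some game with at most four strategic agents has none, and deciding existence is NP-hard with at most six types. The hardness proof also covers the fractional, enemy-averse and modified utilities, although they have ties.

In Section~\ref{sec:extensions}, we show that the existence dichotomy fails if arbitrary ties are permitted. We then turn to two questions of \citet{EGISV19}. They asked whether enemy-averse games without stubborn agents always have an equilibrium; we show that they do not. They also asked for a characterization of the topologies that guarantee an equilibrium. For games without stubborn agents, we show that recognizing these topologies is NP-hard, so no characterization can be checked efficiently unless $\mathrm{P}=\mathrm{NP}$. This reduction uses disconnected topologies, and it does not settle the version of the question that allows stubborn agents.

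\subsection{Other related work}
The closest result on convergence is due to \citet{E19}, who found the threshold $\tau=2/\Delta$ for fractions capped at $\tau$ on $\Delta$-regular graphs; Corollary~\ref{cor:thresholds} recovers this threshold for graphs of maximum degree $\Delta$. For the fractional utility, \citet{KBFN24} proved that existence remains NP-hard without stubborn agents. \citet{DESV26} study agents with individual utilities that depend only on the total number of neighbors. They prove existence when these utilities are all increasing or all decreasing, and hardness when arbitrary binary utilities are allowed. Our hardness theorem instead applies to each fixed utility function.

The potential for linear utilities is that of \citet{EGISV19}, following \citet{BJ02}. Testing linear representability by a cancellation condition is a classical idea \citep{Sc64}. Characterizations in the spirit of ours are known for weighted congestion games \citep{HK12}, cost sharing games \citep{GMW14} and resource graph games \citep{HKM21}. In those models, a counterexample may prescribe the strategy set of each player. In a Schelling game, every strategic agent can jump to every empty node, so the utility itself must keep the agents in place.

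\section{The Model}
We use the model of \citet{EGISV19}, with a general utility. A game consists of a simple undirected graph $G=(V,E)$ and fewer than $|V|$ agents, partitioned into $k\ge2$ {\em types}. Two agents are {\em friends} if they have the same type, and {\em enemies} otherwise. Each stubborn agent is fixed at a given node; the remaining nodes are {\em free}. An {\em assignment} places the strategic agents on distinct free nodes.

An agent with $f$ friends and $e$ enemies on adjacent nodes has {\em pattern} $(f,e)$. We write $p=(f_p,e_p)$ for a pattern, and set $\ff=(1,0)$, $\ee=(0,1)$ and $\mathcal P_\Delta=\{p: f_p+e_p\le\Delta\}$. A strategic agent with pattern $p$ has utility $u(p)$, where $u:\mathbb Z_{\ge0}^2\to\mathbb R$ is fixed. The {\em fractional} utility is $f/(f+e)$, with $0/0=0$.

An empty node {\em offers} an agent the pattern, and the utility, that she would have after jumping there. A jump is {\em improving} if it strictly increases her utility. An {\em equilibrium} is an assignment in which no strategic agent has an improving jump. A game {\em converges} if every sequence of improving jumps is finite.

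We say that $u$ is
\begin{itemize}
\item {\em monotone} if it is non-decreasing in $f$ and non-increasing in $e$;
\item {\em responsive} if it is monotone, strictly increasing in $f$ for each $e\ge1$, and strictly decreasing in $e$ for each $f\ge1$;
\item {\em tie-free} if distinct patterns have distinct utilities;
\item {\em $\Delta$-linear} if there are $\alpha,\beta\in\mathbb R$ such that, for all $p,q\in\mathcal P_\Delta$,
\begin{equation}\label{eq:linear}
u(p)>u(q)\quad\Longrightarrow\quad \alpha f_p-\beta e_p>\alpha f_q-\beta e_q;
\end{equation}
\item {\em ordinally linear} if it is $\Delta$-linear for every $\Delta$.
\end{itemize}
A monotone tie-free utility is responsive. The weights in~\eqref{eq:linear} may depend on $\Delta$, so lexicographic preferences are ordinally linear.

A {\em cancellation} is a non-empty list of pairs of patterns $(p_m,q_m)$, with repetitions allowed, such that $u(p_m)>u(q_m)$ for all $m$ and $\sum_mp_m=\sum_mq_m$. Gordan's theorem states that, for a finite set of integer vectors, exactly one of the following holds: some linear function is positive on all of them, or some non-trivial combination of them with non-negative integer coefficients is zero. Hence, $u$ is $\Delta$-linear if and only if it has no cancellation within $\mathcal P_\Delta$.

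\section{Convergence to Equilibria}\label{sec:convergence}
We begin by showing that every cancellation can be turned into a cycle of improving jumps.

\begin{theorem}\label{thm:convergence}
Let $u$ be any utility and let $\Delta\ge1$.
\begin{itemize}
\item If $u$ is $\Delta$-linear, then on any topology of maximum degree at most $\Delta$, every sequence of improving jumps has length less than $(|E|+1)^2$.
\item Otherwise, some game with two types, no stubborn agents and maximum degree at most $2\Delta$ does not converge. If $u$ is monotone, maximum degree $\Delta$ suffices.
\end{itemize}
In particular, all games converge if and only if $u$ is ordinally linear.
\end{theorem}

\begin{proof}
Let $\phi$ be the pair consisting of the number of edges that join two friends and the number that join two enemies. A jump from pattern $q$ to pattern $p$ changes $\phi$ by $p-q$. If~\eqref{eq:linear} holds, every improving jump increases $\alpha\phi_1-\beta\phi_2$, so no value of $\phi$ is repeated. This proves the first statement.

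Now let $(p_m,q_m)_m$ be a cancellation within $\mathcal P_\Delta$, and let $c_m$ be the coordinatewise minimum of $p_m$ and $q_m$. If $p_m-c_m=(a,b)$, give the index $m$ exactly $a$ friend {\em in-stubs} and $b$ enemy in-stubs. Give it {\em out-stubs} according to $q_m-c_m$ in the same way. Since $\sum_mp_m=\sum_mq_m$, we can match the out-stubs bijectively to in-stubs of the same kind. Number the matched pairs $1,\dots,B-1$.

The topology has a node $(i,m,\chi)$ for every $i\in\mathbb Z_{2B}$, every index $m$ and every color $\chi\in\{\text{red},\text{blue}\}$. The nodes with first coordinate $i$ form {\em block} $i$. If pair $r$ matches an out-stub of $m$ to an in-stub of $m'$, we join $(i,m,\chi)$ to $(i+r,m',\chi')$ for all $i$ and $\chi$. Here $\chi'=\chi$ for friend stubs, and $\chi'\ne\chi$ for enemy stubs. Since $1\le r<B$, these edges are distinct, and none lies within a block or joins blocks $i$ and $i+B$. We also attach leaves to $(i,m,\chi)$, occupied so that they contribute $c_m$ to the pattern of an agent of color $\chi$. The agents on these leaves will not be asked to move.

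Suppose that the occupied blocks are $i,\dots,i+B-1$, and that each of their nodes holds an agent of its own color. For a node in block $i$, the out-stubs lead to occupied blocks and the in-stubs lead to empty ones. For a node in block $i+B$, the reverse is true. Thus, the agent at $(i,m,\chi)$ has pattern $q_m$, while $(i+B,m,\chi)$ offers her $p_m$. The agents of block $i$ can make these improving jumps one after another, since none of the jumps affects the patterns involved in the others. This shifts the occupied blocks by one. Repeating it gives an infinite sequence of improving jumps.

The degree of $(i,m,\chi)$ is $\max\{f_{p_m},f_{q_m}\}+\max\{e_{p_m},e_{q_m}\}\le2\Delta$. It is at most $\Delta$ if the pair is {\em nested}, that is, if $p_m\le q_m$ or $q_m\le p_m$ coordinatewise. It remains to show that a monotone $u$ with no cancellation of nested pairs within $\mathcal P_\Delta$ is $\Delta$-linear.

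By Gordan's theorem, some $(\alpha,\beta)$ satisfies~\eqref{eq:linear} for all nested pairs. If $\alpha<0$, then $u$ does not depend on $f$ within $\mathcal P_\Delta$, and the weights $(0,1)$ work for all pairs. Likewise, if $\beta<0$, the weights $(1,0)$ work. So let $\alpha,\beta\ge0$, and let $u(p)>u(q)$ for a pair that is not nested. Then $f_p>f_q$ and $e_p<e_q$. The steps from $q$ to $(f_q,e_p)$ and from there to $p$ are nested, and neither decreases $\alpha f-\beta e$. One of them increases $u$, and hence increases $\alpha f-\beta e$. So~\eqref{eq:linear} holds for this pair too.
\end{proof}

Exact degree thresholds for particular utilities now follow by inspection.

\begin{corollary}\label{cor:thresholds}
Let $\Delta\ge2$. For the utility $\min\{\tau,f/(f+e)\}$ with $0<\tau\le1$, all games of maximum degree at most $\Delta$ converge if and only if $\tau\le2/\Delta$. For the enemy-averse and the modified utility, they do so if and only if $\Delta\le3$.
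\end{corollary}

\begin{proof}
In the stated ranges, \eqref{eq:linear} holds with weights $(\Delta+1,1)$, $(1,4)$ and $(4,1)$, respectively. Outside them, the respective cancellations are
\begin{align*}
u(1,\Delta-2)&>u(0,0), & u(1,0)&>u(2,\Delta-2);\\
u(2,2)&>u(0,1), & u(0,0)&>u(2,1);\\
u(1,2)&>u(0,0), & u(1,0)&>u(2,2).\qedhere
\end{align*}
\end{proof}

\section{Existence of Equilibria}\label{sec:existence}
To rule out equilibria, we must control all assignments, and not only those along one cycle.

\begin{theorem}\label{thm:existence}
Let $u$ be monotone and tie-free. Every game, with stubborn agents allowed, has an equilibrium if and only if $u$ is ordinally linear. If $u$ is not ordinally linear, some game with at most four strategic agents has no equilibrium.
\end{theorem}

Sufficiency follows from Theorem~\ref{thm:convergence}, and necessity from the next three lemmas. We call $(p,q)$ a {\em friend reversal} if
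\[
u(q)>u(p)\quad\text{and}\quad u(q+\ff)<u(p+\ff),
\]
and an {\em enemy reversal} if the same holds with $\ee$ in place of $\ff$. If $u$ is monotone, one pattern of a reversal strictly exceeds the other in both coordinates; we call it the {\em larger} pattern. Indeed, otherwise one of them has at least as many friends and at most as many enemies as the other, and it is weakly better both before and after the addition.

\begin{lemma}\label{lem:reversal}
A tie-free utility with no friend reversal and no enemy reversal is ordinally linear.
\end{lemma}

\begin{proof}
By induction, $u(p)>u(q)$ implies $u(p+r)>u(q+r)$ for every pattern $r$. If $u(p_m)>u(q_m)$ for all $m$, replacing one summand at a time gives $u(\sum_mp_m)>u(\sum_mq_m)$. Hence, there is no cancellation.
\end{proof}

Our constructions use a {\em neutral} type, all of whose agents are stubborn. To give a free node the {\em base} $(f,e)$ for a type $T$ means to attach to it $f$ leaves with stubborn agents of type $T$ and $e$ leaves with neutral agents.

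\begin{lemma}\label{lem:friend}
If $u$ has a friend reversal, some game with three strategic agents, all of one type, has no equilibrium.
\end{lemma}

\begin{proof}
The strategic agents are red. There are four free nodes, joined by the edges $x_1y_1$ and $x_2y_2$. For red, each $x_i$ has base $p$ and each $y_i$ has base $q$. Exactly one node is empty. If it is $y_i$, the agent at $x_i$ improves from $u(p)$ to $u(q)$. If it is $x_i$, the agent at $y_{3-i}$ improves from $u(q+\ff)$ to $u(p+\ff)$.
\end{proof}

Enemy reversals need a different idea. Suppose that an agent chooses between two nodes that are both adjacent to a third node. Her choice does not affect the occupant of the third node, yet a reversal lets that occupant determine her choice. In this way, influence in an undirected graph can run in one direction only.

\begin{lemma}\label{lem:enemy}
Let $u$ be monotone and tie-free, with an enemy reversal and no friend reversal. Then some game with at most four strategic agents and at most five types has no equilibrium.
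\end{lemma}

\begin{proof}
An enemy reversal satisfies
\begin{equation}\label{eq:enemy}
u(q)>u(p)>u(p+\ee)>u(q+\ee).
\end{equation}
We may assume that one of the following holds:
\begin{enumerate}
\item[(I)] $e_q\ge1$;
\item[(II)] $e_p\ge1$ and $u(p+2\ee)<u(q+\ee)$;
\item[(III)] $e_p\ge2$ and $u(p+2\ee)>u(q+\ee)$.
\end{enumerate}
Indeed, if (I) fails, then $p$ is the larger pattern, so $e_p\ge1$. If (II) fails too, replacing $p$ by $p+\ee$ preserves~\eqref{eq:enemy} and leads to (II) or (III). Fix $K>e_p+e_q+7$. As there is no friend reversal, adding $K\ff$ to both $p$ and $q$ preserves all these comparisons. So we may also assume that $f_p,f_q\ge K$.

Each strategic agent has a type of her own and {\em owns} two free nodes, whose bases refer to her type. A {\em relay} $i$ is an agent who owns nodes $P_i$ and $Q_i$ with bases $p$ and $q$. Both nodes are adjacent to one node of another agent, called the {\em input} of $i$. If a relay's node is the input of $m$ relays, we remove $m$ of its neutral leaves. Those $m$ relays restore the missing enemies whichever of their own nodes they choose. We write $s_i=1$ if relay $i$ is at $P_i$, and $s_i=0$ if she is at $Q_i$.

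In each construction below, every base has at least $K$ friends, and every free node has at most five free neighbors. An agent therefore has at least $K$ friends and fewer than $K$ enemies at her own nodes. Elsewhere, she has no friends and at least $K$ enemies. If $t\ge1$ agents are away from their own nodes, they own $2t$ nodes, of which at most $t$ are occupied, so one of them can improve. Hence, in an equilibrium every agent is at one of her own nodes. We derive a contradiction in each case.

\begin{description}
\item[Case (I).] There are three relays, and $Q_i$ is the input of relay $i+1$, with indices modulo $3$. By~\eqref{eq:enemy}, a relay is at $P_i$ exactly when her input is occupied. Thus, $s_{i+1}=1-s_i$ for all $i$, which is impossible.

\item[Case (II).] There are four relays, and $P_i$ is the input of relay $i+1$, with indices modulo $4$. We add the edges $Q_1Q_3$ and $P_2P_4$. An odd relay compares $p+s_{i-1}\ee$ with $q+(s_{i-1}+1-s_{i+2})\ee$. An even relay compares $p+(s_{i-1}+s_{i+2})\ee$ with $q+s_{i-1}\ee$. By~\eqref{eq:enemy} and (II),
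\begin{align*}
s_i=0&\iff(s_{i-1},s_{i+2})=(0,1) &&\text{for odd } i,\\
s_i=1&\iff(s_{i-1},s_{i+2})=(1,0) &&\text{for even } i.
\end{align*}
The second condition excludes $s_2=s_4=1$. If $s_2=s_4=0$, it gives $s_1=s_3=0$, which the first condition excludes. By symmetry, we may thus assume that $s_2=1$ and $s_4=0$. Then $s_3=1$, hence $s_1=0$, and hence $s_2=0$, a contradiction.

\item[Case (III).] There are three relays and a fourth agent, who owns nodes $A$ and $A'$ with bases $(K,0)$ and $(K,2)$. The input of relay $1$ is $A$, and the input of relays $2$ and $3$ is $P_1$. We add the edges $AP_2$ and $AP_3$. By~\eqref{eq:enemy}, $s_1=1$ exactly when $A$ is occupied. By~\eqref{eq:enemy} and (III), $s_2=s_3=s_1$, whether or not $A$ is occupied. The pattern of the fourth agent at $A$ is $(K,1+s_2+s_3)$. If she is at $A$, she has $(K,3)$ and prefers $A'$. If she is at $A'$, then $A$ offers her $(K,1)$, which she prefers.\qedhere
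\end{description}
\end{proof}

\section{Computational Complexity}\label{sec:complexity}
We now strengthen Theorem~\ref{thm:existence} to a complexity dichotomy. The utility is fixed, and is not part of the input.

\begin{theorem}\label{thm:hardness}
With stubborn agents allowed, it is NP-hard to decide whether a game has an equilibrium
\begin{itemize}
\item for every responsive $u$ with a friend reversal, even with three types;
\item for every monotone tie-free $u$ that is not ordinally linear, even with at most six types.
\end{itemize}
The problem is NP-complete if the utilities of two patterns, given in unary, can be compared in polynomial time.
\end{theorem}

\begin{proof}
Membership in NP under the last condition is clear. By Lemma~\ref{lem:reversal}, it suffices to treat the {\em friend case}, where $u$ is responsive and has a friend reversal, and the {\em enemy case}, where $u$ is as in Lemma~\ref{lem:enemy}. We start from the game of Lemma~\ref{lem:friend} or Lemma~\ref{lem:enemy}, respectively, which we call the {\em gadget}.

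Choose a pattern $r=q+j\ee$, $j\ge0$, with $u(r)=u(q)>u(r+\ee)$. If $f_q\ge1$, which includes the enemy case, we take $r=q$. If $f_q=0$, then $p$ is the larger pattern and $u(0,e_p)\le u(p)<u(q)$, so a suitable $j$ exists. Add to the gadget a free node $z$ with base $r$. In the friend case this base is for red, and in the enemy case $z$ is a third node owned by relay $1$. Fix $M>f_p+e_p+f_q+e_q+1$.

We reduce from {\sc Balanced Complete Bipartite Subgraph}, which is NP-complete \citep{GJ79}: given a bipartite graph $H$ and an integer $s\ge1$, decide whether $H$ contains $K_{s,s}$. Add $2s+4$ isolated vertices to $H$, and include $H$ in the topology. Introduce $2s$ strategic agents of a new type, called {\em selectors}. For this type, every vertex of $H$ has base $(M,1)$. One further node $c$ has base $(M+s,0)$ for this type and is adjacent to $z$.

Suppose that there is an equilibrium. We establish three properties of it.

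\begin{description}
\item[No selector is in the gadget.] Such a selector could obtain $u(M,1)$ at an empty isolated vertex of $H$. In the enemy case, this is an improvement, as she has at most five friends and at least $K$ enemies. In the friend case, let $\ell$ be the larger of $p$ and $q$, so that $f_\ell,e_\ell\ge1$. At $y_i$ or $z$, a selector has at most one friend and at least $e_q$ enemies. Her utility is thus at most $u(q+\ff)\le u(\ell+\ff)<u(M,1)$. So no selector is at these nodes. A selector at $x_i$ then has no friends, and utility at most $u(p)<u(q+\ff)<u(M,1)$.

\item[No gadget agent is in $H$ or at $c$.] In the enemy case, she would have no friends and at least $K$ enemies there. The counting argument of Lemma~\ref{lem:enemy} therefore still puts every gadget agent on one of her own nodes. In the friend case, a strategic red agent outside $\{x_1,y_1,x_2,y_2\}$ can always obtain at least $u(q)$. Indeed, either some $y_i$ is empty, or both hold red agents and $x_1$ offers $u(p+\ff)>u(q)$. If there are red agents in $H$ or at $c$, one of them has at most one friend, because $H$ has no triangle. Her utility is at most $u(1,M)<u(\ell)\le u(q)$, so she can improve.

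\item[Node $c$ is empty.] Otherwise it holds a selector, and $z$ yields $u(r+\ee)<u(q)$. A red agent would leave $z$, as we have just seen. Relay $1$ would leave it for $P_1$, which offers at least $u(p+\ee)>u(q+\ee)$. So $z$ is empty, and the gadget agents form an equilibrium of the original gadget. This is impossible.
\end{description}
All selectors are thus in $H$, and $c$ offers each of them at least $u(M+s,1)$. A selector adjacent to $t$ others has utility $u(M+t,1)$, so $t\ge s$. A bipartite graph with $2s$ vertices and minimum degree at least $s$ is $K_{s,s}$.

Conversely, suppose that $H$ contains $K_{s,s}$, and place the selectors on it. Each has utility $u(M+s,1)$, and no empty vertex of $H$ offers more. We will occupy $z$, so $c$ offers exactly this value. By the bounds above, the gadget nodes offer less, and no gadget agent will gain by moving to $H$ or $c$.

In the friend case, place the red agents on $x_1$, $y_1$ and $z$. Each has utility at least $u(q)$, while $x_2$ and $y_2$ offer at most $u(q)$. In the enemy case, place relay $1$ on $z$, and every other agent $i$ except the highest-numbered one on $Q_i$. Then place the highest-numbered agent on the better of her two nodes. In each of (I)--(III), all the other gadget agents have pattern $q$, and none of their own nodes offers more than $u(q)$. In both cases we obtain an equilibrium.
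\end{proof}

The following consequence includes the fractional utility, where it is known, as well as the enemy-averse and modified utilities.

\begin{corollary}
For all fixed $0\le a\le b$, equilibrium existence for $u(f,e)=(f+a)/(f+e+b)$ is NP-hard when stubborn agents are allowed.
\end{corollary}

\begin{proof}
This utility is responsive. Let $p=(1,1)$, and choose a rational number $\rho$ with $u(p)<\rho<u(p+\ff)$. If $q$ has friend fraction $\rho$ and is large enough, then $u(q)$ and $u(q+\ff)$ both lie strictly between $u(p)$ and $u(p+\ff)$. So $(p,q)$ is a friend reversal.
\end{proof}

\section{Variants and Extensions}\label{sec:extensions}
We first examine the role of ties, and then consider games in which all agents are strategic.

\subsection{Schelling games with ties}
When ties are allowed, guaranteed existence is strictly weaker than guaranteed convergence.

\begin{theorem}\label{thm:ties}
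There is a responsive utility that is not ordinally linear, but for which every game has an equilibrium.
\end{theorem}

\begin{proof}
Let $u(f,e)=f-e$, except that $u(0,0)=-\frac12$ and $u(3,0)=\frac72$. The comparisons $u(1,1)>u(0,0)$ and $u(3,0)>u(4,1)$ form a cancellation.

Start from an assignment that maximizes $\phi_1-\phi_2$, and perform improving jumps. No such jump decreases the mover's value of $f-e$. Hence, $\phi_1-\phi_2$ stays maximal, and each jump preserves that value. Each jump therefore goes {\em up}, from $(0,0)$ to $(t,t)$, or {\em down}, from $(3+t,t)$ to $(3,0)$, for some $t\ge1$.

Suppose that an agent of type $T$ jumps down to a node $w$. Just before the jump, $w$ offered $f-e\ge2$ to every other strategic agent of type $T$. By maximality, each of them had at least two adjacent friends. After the jump, all strategic agents of type $T$ thus have $f\ge1$, and this persists until one of them moves. So the next jump of type $T$ also goes down. Each type therefore makes some up jumps, which increase the number of edges within the type, followed by down jumps, which decrease it. The process must stop, and it stops at an equilibrium.
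\end{proof}

\subsection{Schelling games with enemy aversion}
By Corollary~\ref{cor:thresholds}, enemy-averse games converge under a larger degree bound than fractional ones. Still, they need not have equilibria, even if nobody is stubborn. Our example combines a three-node cycle like that of \citet[Theorem~4.1]{EGISV19} with the idea, used by \citet{KBFN24} for the fractional utility, of making strategic agents stand in for stubborn ones.

\begin{theorem}
For $u(f,e)=(f+1)/(f+e+1)$, there is a game with two types, a connected topology and no stubborn agents that has no equilibrium.
\end{theorem}

\begin{proof}
Take two cliques $P$ and $Q$ with $1000$ nodes each, and six {\em extra} nodes $x,y,z,x',y',z'$ with edges $xy$ and $x'y'$. The numbers of neighbors in $(P,Q)$ are $(1,5)$ for $x$, $(3,9)$ for $y$, and $(3,7)$ for $z$. For the primed nodes, the two numbers are exchanged. All these neighbors are distinct, so each clique has $28$ {\em attached} nodes, and there is an automorphism that exchanges $P$ and $Q$. There are $1005$ red and $1000$ blue agents. Suppose that there is an equilibrium, and let $w$ be its unique empty node.

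We claim that a clique not containing $w$ is monochromatic. If $w$ has degree $d$, its offers to a red and to a blue non-neighbor sum to $(d+2)/(d+1)>1$. The utilities of a red and a blue agent on unattached nodes of the clique would sum to $1$, so one of them could improve. Hence, the $972$ unattached nodes have one color. An agent of the other color in this clique would have utility at most $29/1000$. If $w$ is an extra node, it has degree at most $13$ and offers her at least $1/14$. If $w$ is in the other clique, at most $33$ of its neighbors are her enemies, so it offers her more than $1/2$. This proves the claim.

Suppose that $w$ is in a clique, say $P$. If $Q$ is blue, all other agents are red, and the agent at $x$ improves to utility $1$ by jumping to $w$. If $Q$ is red, some extra node holds a blue agent, as $P$ holds only $999$ agents. She has an enemy in $Q$, so her utility is at most $13/14$, whereas $w$ offers her at least $1-5/999$.

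Thus, $w$ is an extra node. By symmetry, we may assume that $P$ is red and $Q$ is blue, so the five agents on extra nodes are red. Their utility is increasing in the ratio $(f+1)/e$. This ratio is at least $8/3$ at the primed nodes, and $4/7$ at $z$. At $x$ it is $3/5$ or $2/5$, according to whether $y$ is occupied or empty. At $y$ it is $5/9$ or $4/9$, according to whether $x$ is occupied or empty. Note that
\[
\tfrac25<\tfrac49<\tfrac59<\tfrac47<\tfrac35 .
\]
If $w$ is primed or $w=x$, the agent at $z$ can improve. If $w=z$, the agent at $y$ can improve. If $w=y$, the agent at $x$ can improve.
\end{proof}

\subsection{Schelling games on a fixed topology}
Finally, we fix the fractional utility and ask which topologies, rather than which utilities, guarantee an equilibrium. A {\em population} for $G$ is a list of at least two positive type sizes with sum less than $|V|$. All agents are strategic.

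\begin{theorem}
For the fractional utility and no stubborn agents, it is NP-hard to decide whether a given, possibly disconnected, topology has an equilibrium for every population. For each fixed $k\ge2$, the problem restricted to populations with at most $k$ types is NP-complete.
\end{theorem}

\begin{proof}
For fixed $k$, there are polynomially many populations, and a list of equilibria is a certificate. For hardness, we reduce from {\sc Independent Set}, with a non-empty graph $H$ and a target $s$. By taking four disjoint copies of $H$ and multiplying $s$ by four, we may assume that $s\ge4$ and that the independence number is either at least $s$ or at most $s-4$. Put $g=3s$, and add $4g+3$ universal vertices to $H$. This preserves the independence number. Now $H$ has minimum degree at least two and $m>3$ edges.

The topology has a main component $C$. It contains a clique formed by a node $v$ and one {\em edge node} for each edge of $H$. It also contains a {\em vertex node} for each vertex of $H$, adjacent to the nodes of the incident edges. We attach one leaf to $v$, and two leaves to each edge node and each vertex node. Thus, $|C|>12g$.

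The other components, which we call {\em small}, are one star with four leaves and some copies of $K_2$. Their total size $\sigma$ is the odd number with $|C|-\sigma\in\{2g-14,2g-13\}$, so $\sigma>10g$. Every integer in $\{0,2\}\cup[4,\sigma-4]$ is the total size of some set of small components.

Suppose first that the independence number is at most $s-4$. Split $|V|-1$ agents as evenly as possible into red and blue. Each color has at least $\sigma+g-8$ agents, and hence at least $g-8\ge4$ agents in $C$. Assume that there is an equilibrium, and consider its empty node.
\begin{description}
\item[It has two leaves and a third neighbor.] Two of these three agents have the same color, and one of the two is on a leaf. She can improve from utility $0$.

\item[It has degree one.] Let its neighbor $y$ be red, say. Every other red agent is offered utility $1$, and so has no blue neighbor. If $y\in C$, delete $y$ and its leaves from $C$. What remains of $C$ is connected, is fully occupied and contains both colors, a contradiction.

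\item[It is $v$.] Let the agent on its leaf be blue, say. She cannot improve, so all edge nodes are red. Their agents are offered $(m-1)/m>(m+1)/(m+3)$, so each has at most one blue agent among her $m+3$ neighbors. The blue vertex nodes thus form an independent set of $H$. All blue agents except the first are offered positive utility, so every other blue leaf has a blue parent. Hence, $C$ holds at most $1+3(s-4)<g-8$ blue agents, a contradiction.
\end{description}

Now suppose that $H$ has an independent set of size $s$. Take any population, and let $h$ be the number of empty nodes. We construct an equilibrium.
\begin{description}
\item[$h=2$ or $4\le h\le\sigma-4$.] Leave small components of total size $h$ empty. They offer utility $0$.

\item[$h\ge\sigma-3$.] There are at most $\sigma+2g-10$ agents. Build a set $X$ by adding whole types as long as $|X|$ stays below $2g$. If this stops at a type $T$, add all of $T$ when $|T|\le2g+1$. When $T$ is larger, add $2g$ or $2g+1$ of its members, so that an even number is left out. If the untouched types contain exactly one or three agents in total, add those too. Then $|X|\le4g+3$, and at most $\sigma-10$ agents are outside $X$.

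Split the members of each type in $X$ into groups of two or three; a type with just one agent forms its own group. Put each group on a separate vertex node and its leaves, with the vertex node occupied. The remaining members of $T$ fill copies of $K_2$, and the other agents exactly fill further small components. Every agent now has utility $1$, or is the only one of her type, or belongs to a type with no member adjacent to an empty node. So nobody can improve.

\item[$h\in\{1,3\}$.] If $h=3$, leave one $K_2$ empty and ignore it. One empty node remains, and the small components have total size $\sigma'\in\{\sigma,\sigma-2\}$. Let blue be a smallest type, with $b$ agents.

If $b\le2$, put blue on the center of the star and on $b-1$ of its leaves, and leave another leaf empty. If $3\le b\le\sigma'-5$, fill small components of total size $b+1$ with blue, except for one node of degree one. In both cases, place the other agents arbitrarily. The only neighbor of the empty node is blue and would get $0$ there, and all other blue agents have utility $1$. This is an equilibrium.

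Otherwise $b\ge\sigma-6>|V|/3$, so there are just two types, blue and red. Moreover, $b\le(|C|+\sigma'-1)/2\le\sigma'+g-6$. Leave $v$ empty. Put blue on its leaf, and on the vertex nodes of the independent set and their leaves. The other $b-g-1\in[4,\sigma'-4]$ blue agents fill small components, and red fills the rest. Agents on edge nodes have utility at least $(m+2)/(m+3)$ and are offered $(m-1)/m$. Agents on blue vertex nodes have utility at least $2/(m+2)$ and are offered $1/(m+1)$. The agent on the leaf of $v$ is offered $0$, and everyone else has utility $1$.\qedhere
\end{description}
\end{proof}

\section{Conclusions}
We have shown that ordinal linearity is exactly what is needed for improving jumps to converge in all Schelling games. For monotone tie-free utilities, with stubborn agents allowed, it also separates guaranteed existence from NP-hardness. A non-linear model in this class must therefore restrict the topology or the population, or relax the notion of equilibrium.

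The main remaining question is whether the existence dichotomy holds without stubborn agents, as the convergence dichotomy does. It is also open whether two types suffice for it, and which utilities with ties behave like the one in Theorem~\ref{thm:ties}. Finally, we do not know the complexity of recognizing the topologies that guarantee an equilibrium when they must be connected, or when stubborn agents are allowed.

\end{document}
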